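# The Exact Likelihood Ratio Test for a Latent Process in Binomial Time Series: Null Distribution and an $n^{-3/8}$ Law for Pile-Up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression for a binomial time series with a latent Gaussian first order autoregression is considered. The likelihood is an $n$-dimensional integral, and the autoregressive parameter is unidentified when the latent variance is zero. A closed form approximation to the integral is derived and used to show that the exact likelihood ratio test for a latent process is asymptotically a one-sided supremum score test. The null distribution is then obtained with the autoregressive parameter unrestricted. After subtraction of $2\log\log n$ the statistic has a Gumbel limit, and its distribution function at any fixed point decays as a power of $n$. In particular, the maximum likelihood estimate of the latent variance is exactly zero with probability $n^{-3/8+o(1)}$, whereas for the marginal likelihood this probability tends to one half. The exponent comes from the real zeros of random polynomials. The same bound holds uniformly over alternatives with memory at most $n$, even for binary designs whose marginal distributions do not identify the latent variance.

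## 1. Introduction

This paper develops the large sample theory of the exact likelihood ratio test for a latent process in a binomial time series regression. Davis, Dunsmuir and Wang (2000) and Davis and Wu (2009) based inference for count series with a latent process on generalized linear model (GLM) fits. For binomial responses such fits are inconsistent when a latent process is present, so its detection matters.

Dunsmuir and He (2016a) proposed a supremum score test for this purpose, followed by a test for serial dependence based on the marginal likelihood. They left two difficulties. First, the null distribution of the likelihood ratio was unknown, and the score statistic was given a limit only at each fixed value of the nuisance parameter. Second, the marginal estimate of the latent variance is often exactly zero. For binary series this "pile-up" has probability close to one half even when a latent process is present (Dunsmuir and He, 2016b), and it stopped their analysis of the Oxford–Cambridge boat race. A practitioner would want to know how the full likelihood ratio should be calibrated, and whether the full likelihood piles up too.

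Let $x_t\in\mathbb R^r$ be observed regressors and let
$$W_t=x_t^{\mathsf T}\beta+\alpha_t,\qquad (\alpha_1,\dots,\alpha_n)\sim N(0,\tau R(\psi)),\qquad R(\psi)_{tt'}=\psi^{|t-t'|}.$$
Given the $W_t$, the responses are independent with
$$f(y_t\mid W_t)=\binom{m_t}{y_t}\exp\{y_tW_t-m_tb(W_t)\},\qquad b(w)=\log(1+e^w).$$
The hypothesis of no latent process is $H_0:\tau=0$. We answer both questions for this model. The key observation is that the score for $\tau$ is a random polynomial in $\psi$ whose coefficients are residual autocovariances. Pile-up is essentially the event that this polynomial is negative throughout $(-1,1)$.

The closest earlier work is for other models or other statistics. Hannan (1982) found the non-standard limit of the likelihood ratio for a linear autoregressive signal in white noise; see also Veres (1987) and Dacunha-Castelle and Gassiat (1999). Hartigan (1985) discovered divergence of the likelihood ratio in normal mixtures, and Liu and Shao (2004) obtained the Gumbel limit there. Zhu and Zhang (2006) studied supremum score tests in mixed models. Crainiceanu and Ruppert (2004) gave the exact null law in linear mixed models, which Chen, Xiao and Staicu (2019) use as an approximation for generalized responses. Classical pile-up probabilities, such as those of Shephard and Harvey (1990) and Davis and Dunsmuir (1996), have positive limits. I know of no earlier power law for this probability, even in the linear model.

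Dembo, Poonen, Shao and Zeitouni (2002) proved that a polynomial with independent identically distributed coefficients has no real zero with polynomially small probability. The exponent was computed by Poplavskyi and Schehr (2018) and established by FitzGerald, Tribe and Zaboronski (2022), whose result is used below. These results do not apply directly. Our coefficients are dependent, and near $\psi=\pm1$ the score is not Gaussian and does not determine the likelihood.

Section 2 approximates the likelihood. Section 3 states the results on testing and pile-up, Section 4 checks the conditions for standard designs, and Section 5 concludes. Proofs are in the Appendix.

## 2. Likelihood of Parameter Driven Models

For a linear predictor $\eta\in\mathbb R^n$ and a covariance matrix $\Sigma$, let
$$L(\eta,\Sigma)=E\prod_{t=1}^n f(y_t\mid\eta_t+\alpha_t),\qquad \alpha\sim N(0,\Sigma).$$
With design matrix $X$ and $\theta=(\beta,\tau,\psi)$, the likelihood is $L_n(\theta)=L(X\beta,\tau R(\psi))$. We take $\beta$ in a compact convex set $\mathcal B$ and $\tau\in[0,\bar\tau]$. For compact $\Psi\subset[-1,1]$ put
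$$LR_n(\Psi)=2\log\frac{\max_{\mathcal B\times[0,\bar\tau]\times\Psi}L_n(\theta)}{\max_{\mathcal B}L(X\beta,0)},\qquad LR_n=LR_n([-1,1]).$$
The endpoints $\pm1$ are included so that the maximum is attained. Let $\hat\tau$ be the smallest maximizing $\tau$ when $\Psi=[-1,1]$. Then $\hat\tau=0$ exactly when $LR_n=0$. The choice $\Psi=\{0\}$ gives the marginal likelihood.

Throughout, $1\le m_t\le\bar m$ and $\ell=\log n$, and $\tilde O(a)$ means $O(a\ell^C)$ for some constant $C$. At a given $\eta$ put
$$e_t=y_t-m_tb'(\eta_t),\quad v_t=m_tb''(\eta_t),\quad\kappa_t=m_tb^{(3)}(\eta_t),\quad\lambda_t=m_tb^{(4)}(\eta_t),\quad V=\operatorname{diag}(v_t).$$

**Theorem 1.** *Let $\eta$ have bounded entries. Let $\Sigma$ have constant diagonal $\tau$ and rows of Euclidean length at most $\rho/\sqrt n$, where $\rho=\tilde O(1)$. If $|\Sigma e|_\infty=\tilde O(\rho/\sqrt n)$, then with $\tilde e=e-\tau\kappa/2$,*
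$$2\log\frac{L(\eta,\Sigma)}{L(\eta,0)}=\tilde e^{\mathsf T}(I+\Sigma V)^{-1}\Sigma\tilde e-\log\det(I+V\Sigma)-\frac{\tau^2}4\sum_t\lambda_t+\tilde O(n^{-1/4}\rho).\tag{1}$$

This is a Gaussian working likelihood, as in Breslow and Clayton (1993), with corrections for skewness and kurtosis. The statement is deterministic and assumes no mixing. The error is proportional to $\rho$, which allows us to decide whether the maximum is exactly at zero.

## 3. Likelihood Ratio Tests

### 3.1 The score polynomial

Evaluate $e,V,\kappa,\lambda$ at $\eta=X\beta_0$, where $\beta_0$ is the true value under $H_0$. Put $\varepsilon=V^{-1/2}e$ and $k=V^{-1/2}\kappa/2$. Let $\Pi$ be the orthogonal projection onto the column space $\mathcal X$ of $V^{1/2}X$. The variables
$$\xi_0=n^{-1/2}\Big\{\tfrac12\sum_t(e_t^2-v_t)-k^{\mathsf T}\Pi\varepsilon\Big\},\qquad \xi_h=n^{-1/2}\sum_{t\le n-h}e_te_{t+h}\quad(1\le h<n)$$
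are uncorrelated under $H_0$. Denote their variances by $w_h$, so that $w_h=n^{-1}\sum_tv_tv_{t+h}$ for $h\ge1$. Define
$$S_n(\psi)=\sum_{h=0}^{n-1}\xi_h\psi^h,\qquad s_n^2(\psi)=\sum_{h=0}^{n-1}w_h\psi^{2h},\qquad Z_n=S_n/s_n.$$
The observable version $\hat Z_n$ replaces $\beta_0$ by the GLM estimate $\hat\beta$. Its square is the statistic $\hat Q_\tau(\psi)$ of Dunsmuir and He (2016a).

The regressors are treated as fixed and may form a triangular array. Three conditions are used.

**Condition 1.** The $x_t$ are bounded and include an intercept. With $\bar x_t=(x_t^{\mathsf T},(-1)^t)^{\mathsf T}$, the smallest eigenvalue of $n^{-1}\sum\bar x_t\bar x_t^{\mathsf T}$ is bounded away from zero for large $n$.

**Condition 2.** For some $k_0$, we have $|w_h-w_{h'}|=O(1/\ell)$ uniformly over $\ell^{k_0}\le h,h'\le n/\ell^{k_0}$ and over the value in $\mathcal B$ at which the weights are evaluated.

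**Condition 3.** The value $\beta_0$ is interior to $\mathcal B$. Writing $f_t(y;\beta,\tau)$ for the marginal probabilities of $Y_t$, there is $c>0$ such that, for large $n$ and all $(\beta,\tau)\in\mathcal B\times[0,\bar\tau]$,
$$\sum_t\sum_y\{f_t(y;\beta,\tau)-f_t(y;\beta_0,0)\}^2\ge cn(|\beta-\beta_0|^2+\tau^2).$$

### 3.2 Test for existence of a latent process

Let $N_0,N_1,\dots$ be independent standard normal variables, and let $Z_n^G$ be $Z_n$ with each $\xi_h$ replaced by $\sqrt{w_h}N_h$.

**Theorem 2.** *Assume $H_0$ and Conditions 1 and 3. There is a constant $K$ such that the following hold uniformly over compact sets $\Psi\subset\{|\psi|\le1-\ell^K/n\}$.*

*(a) Outside an event of probability $O(n^{-D})$ for every $D$, for all $u\ge0$,*
$$\max_\Psi Z_n\le u-\ell^{-3}\ \Longrightarrow\ LR_n(\Psi)\le u^2\ \Longrightarrow\ \max_\Psi Z_n\le u+\ell^{-3}.$$
*The same is true with $\hat Z_n$ in place of $Z_n$.*

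*(b) $\displaystyle\sup_{x\ge0}\big|P\{LR_n(\Psi)\le x\}-P\{\max_\Psi Z_n^G\le\sqrt x\}\big|\to0$.*

So the likelihood ratio test is the one-sided form of the supremum score test. It needs only a GLM fit, and its critical values can be simulated from a Gaussian polynomial. Taking $\Psi=\{0\}$ shows that the marginal estimate piles up with limiting probability $1/2$.

For unrestricted $\psi$ the answer involves the process
$$Z_*(\psi)=\sqrt{1-\psi^2}\sum_{h\ge0}N_h\psi^h,\qquad|\psi|<1.$$
In the variable $a=\operatorname{artanh}\psi$ it is stationary with correlation $\operatorname{sech}(a-a')$. Its persistence exponent at level $u$ is
$$\gamma(u)=-\lim_{T\to\infty}T^{-1}\log P\Big\{\max_{0\le a\le T}Z_*(\tanh a)\le u\Big\}.$$
This function is positive, finite and continuous, and $\gamma(0)=3/8$; see Section 6.5.

**Theorem 3.** *Assume $H_0$ and Conditions 1 to 3.*

*(a) For every fixed $x\ge0$,*
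$$P(LR_n\le x)=n^{-\gamma(\sqrt x)+o(1)}.$$
*In particular, $P(\hat\tau=0)=n^{-3/8+o(1)}$.*

*(b) For every real $x$,*
$$P\Big\{LR_n\le2\log\Big(\frac{\log n}{2\pi}\Big)+x\Big\}\to\exp(-e^{-x/2}).$$

Neither limit depends on the regressors or the numbers of trials. Part (a) shows that any fixed critical value, including that implied by Akaike's criterion, falsely detects a latent process with probability tending to one, and it gives the rate. Part (b) gives the correct calibration.

### 3.3 Pile-up when a latent process is present

**Theorem 4.** *Assume only Conditions 1 and 2. For every fixed $x\ge0$,*
$$\sup_{\beta\in\mathcal B,\ 0\le\tau\le\bar\tau,\ |\psi|\le1-1/n}P_\theta(LR_n\le x)\le n^{-\gamma(\sqrt x)+o(1)}.$$
*In particular, $P_\theta(\hat\tau=0)\le n^{-3/8+o(1)}$ uniformly over these parameters.*

By Theorem 3 the exponent is attained whenever Condition 3 holds at some $\beta_0$. Theorem 4 itself needs no identifiability. It covers, for example, binary series with an intercept only, for which the marginal distributions carry no information about $\tau$.

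## 4. Examples

Suppose $m_t$ is constant and $x_t=h(t/n)$, where $h$ is piecewise Lipschitz with linearly independent components, one of them constant. Then Condition 1 holds, and $w_h-w_1=O(h/n)$ gives Condition 2. Both conditions also hold almost surely for bounded, independent, identically distributed $(x_t,m_t)$ with an intercept and nonsingular $E(x_tx_t^{\mathsf T})$. Condition 2 then follows from the bounded differences inequality and a union bound.

If $m_t\ge2$ for a positive fraction of the times, Condition 3 follows from Condition 1 at every interior $\beta_0$. At those times $Eb'(W_t)$ and $Eb'(W_t)^2$ are linear in $f_t$, and $\operatorname{Var}b'(W_t)\ge c\tau$. This controls $\tau$, and the means then control $\beta$.

Condition 3 also holds for binary series with $x_t=(1,t/n)$ and nonzero true slope, the design simulated by Dunsmuir and He (2016a). Suppose two marginal success curves agree on $[0,1]$. By analyticity they agree on $\mathbb R$. Their exponential tails force equal slopes, and equality of the variances of the corresponding distributions then forces $\tau=0$. Locally, $b''$, $ub''$ and $b^{(3)}$, evaluated at $\beta_{01}+\beta_{02}u$, are linearly independent functions of $u$. Compactness and convergence of Riemann sums give the inequality.

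## 5. Conclusions

The exact likelihood ratio test for a latent autoregression can be implemented with a GLM fit when $\psi$ stays slightly inside the stationary region. Over the whole region its null law has a Gumbel centre, a polynomial lower tail and an atom of mass $n^{-3/8+o(1)}$ at zero. Pile-up with probability one half is therefore a feature of the marginal likelihood which the full likelihood does not share. For the same reason, a positive value of $\hat\tau$ is not in itself evidence of a latent process.

The factor $n^{o(1)}$ is not identified here, and higher order latent processes are not treated. Convergence to the Gumbel law can be expected to be slow, so Theorem 2(b) is the natural source of critical values.

## 6. Appendix

A probability is *negligible* if it is $O(n^{-D})$ for every $D$. The complement of such an event holds *with overwhelming probability* (w.o.p.). Positive constants $c,C$ may change between occurrences. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

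We use two standard bounds for independent, centred, uniformly sub-Gaussian variables. A linear form is w.o.p. at most $\ell$ times the norm of its coefficients. A quadratic form is w.o.p. within $\ell^2$ times its Frobenius norm of its mean, by the Hanson–Wright inequality. All families of forms below have Lipschitz constants polynomial in $n$, also after the normalizations used as $\tau\to0$. Hence these bounds hold uniformly over the parameters, and suprema can be replaced by maxima over $n^C$ points.

For $\Sigma=\tau R(\psi)$ put
$$M=\frac1{1-|\psi|},\qquad\rho=\tau\sqrt{n\min(M,n)},\qquad\rho_*=\min(\rho,1),\qquad\sigma^2=\tau(1-\psi^2).$$
The rows of $\Sigma$ have length at most $\rho/\sqrt n$. Also $c\rho\le\|\Sigma\|_F\le\rho$ and $\|\Sigma\|\le2\tau M$.

Let $\Lambda=\ell^K$ and $\chi=\Lambda^{-1/2}$, with $K$ a sufficiently large constant. Call $\psi$ *central* if $M\le\Lambda$, *middle* if $\Lambda\le M\le n/\Lambda$, *inner* if it is either, and *edge* otherwise.

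Since $w_h\ge c$ for $1\le h\le n/2$, we have $s_n^2\asymp M$ for middle $\psi$. Differentiating Condition 3 at $(\beta_0,0)$ in the direction $(d,1)$ gives $\sum_t\operatorname{Var}\{e_tx_t^{\mathsf T}d+(e_t^2-v_t)/2\}\ge cn$ for every $d$. Hence $w_0\ge c$, and under that condition $s_n^2\asymp M$ for all inner $\psi$.

### 6.1 Proof of Theorem 1

The likelihood ratio is $E\exp\{e^{\mathsf T}\alpha-F(\alpha)\}$, where
$$F(a)=\sum_tm_t\{b(\eta_t+a_t)-b(\eta_t)-b'(\eta_t)a_t\}.$$
Replacing $F$ by
$$F_0(a)=\tfrac12a^{\mathsf T}Va+\tfrac\tau2\kappa^{\mathsf T}a+\tfrac{\tau^2}8\sum_t\lambda_t$$
gives a Gaussian integral, and twice its logarithm is the main term of (1). Put $u=\Sigma e$ and $a=u+z$ with $z\sim N(0,\Sigma)$. Tilting both integrals by $e^{\mathsf T}\alpha$ reduces the claim to
$$\log\{Ee^{-F(a)}/Ee^{-F_0(a)}\}=\tilde O(n^{-1/4}\rho).\tag2$$

Since $b^{(5)}$ is bounded,
$$F-F_0=\sum_t\Big\{\frac{\kappa_t}6(a_t^3-3\tau a_t)+\frac{\lambda_t}{24}(a_t^4-3\tau^2)+O(|a_t|^5)\Big\}.$$
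Let $H_j$ be the Hermite polynomials for variance $\tau$. The two polynomials above are $H_3(a_t)$ and $H_4(a_t)+6\tau H_2(a_t)$, and $H_j(u+z)=\sum_i\binom jiu^{j-i}H_i(z)$.

We have $EH_j(z_t)H_j(z_{t'})=j!\,\Sigma_{tt'}^j$. So for $|c_t|\le1$, the $L^2$ norm of $\sum_tc_tH_j(z_t)$ is at most $n$ for $j=0$, $\sqrt{n\rho}$ for $j=1$, and $C\tau^{(j-2)/2}\rho$ for $j\ge2$. As $\tau$ and $|u|_\infty$ are $\tilde O(\rho/\sqrt n)$, every term in the expansion has norm $\tilde O(n^{-1/4}\rho)$. Hypercontractivity, and a direct bound for the fifth powers, give
$$\|F-F_0\|_p\le p^{5/2}\,\tilde O(n^{-1/4}\rho),\qquad p\ge2.\tag3$$

A convex function $\phi$ of a standard normal vector satisfies $\log Ee^{-(\phi-E\phi)}\le\frac12E|\nabla\phi|^2$ (Bobkov and Götze, 1999). Indeed, by convexity and Talagrand's transport inequality, a law of relative entropy $H$ lowers the mean of $\phi$ by at most $(2HE|\nabla\phi|^2)^{1/2}$. The Gibbs variational formula then gives the bound.

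Both $F$ and $F_0$ are convex, with gradient $Va+O(a_t^2+\tau)$ coordinatewise. Thus, for either function,
$$E|\Sigma^{1/2}\nabla F|^2\le C\Big\{\rho^2+\rho\Big(|u|^2+n\tau^2+\sum_tEa_t^4\Big)\Big\}=\tilde O(1).$$
Apply the inequality with $\phi=2F$. The density $D=e^{-F}/Ee^{-F}$, and likewise $D_0$, satisfies $ED^2\le e^p$ for some $p=\tilde O(1)$ with $p\ge2$. Interpolation gives $\|D\|_{p/(p-1)}\le\|D\|_2^{2/p}\le e$.

By Jensen's inequality the left side of (2) lies between $-ED_0(F-F_0)$ and $-ED(F-F_0)$. Hölder's inequality and (3) finish the proof. ∎

### 6.2 Localization

Call $\theta$ and $\beta'\in\mathcal B$ *separated* if some event holds w.o.p. under $(\beta',0)$ and is negligible under $\theta$. All such bounds below are uniform in the parameters. Put $q=\lfloor\min(M,n/\ell^2)/2\rfloor$ and
$$\Delta^2=\sum_{t,y}\{f_t(y;\beta,\tau)-f_t(y;\beta',0)\}^2.$$

**Lemma 1.** *For a sufficiently large constant $C_2$, separation holds in each of the following cases:*

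*(a) $\sigma q\ge\ell^3$;*

*(b) $\|\Sigma\|\le\ell^{11}$ and $\Delta\ge\ell^7$;*

*(c) $\|\Sigma\|\le\ell^{11}$, $\Delta<\ell^7$ and $\tau\|R-I\|_F\ge\ell^{C_2}$.*

*Proof.* Residuals in this proof are taken at $\beta'$.

(a) For $j\le n/(2q)$ put $t_j=(2j-1)q$ and $\hat D_j=\sum_{i=1}^q(\operatorname{sgn}\psi)^ie_{t_j+i}$. Under the null, all $|\hat D_j|\le\ell\sqrt q$ w.o.p. Under $\theta$, each $\hat D_j$ is w.o.p. within $\ell\sqrt q$ of $D_j=E(\hat D_j\mid\alpha)$. There are at least $\lfloor\ell^2\rfloor$ blocks. It therefore suffices to show that $|D_j|\le2\ell\sqrt q$ has probability at most $1/2$, given $\alpha$ up to time $t_j-q$.

Since $|\psi|^{2q}\ge1/4$, the conditional variance of $\alpha_{t_j}$ is at least $\sigma^2q/4$. Write $\alpha_{t_j+i}=\psi^i\alpha_{t_j}+\alpha_i'$, with $\alpha'$ independent of the process up to $t_j$. The sequence $\psi^{-i}\alpha_i'$ is a martingale with bounded variance, so $\max_i|\alpha_i'|\le C$ with probability at least $3/4$.

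On that event $D_j$ is increasing in $\alpha_{t_j}$. For a suitable $C'$ it has modulus at least $cq$ when $|\alpha_{t_j}|\ge C'$, and derivative at least $cq$ otherwise. As $q\ge c\ell^3$, the values of $\alpha_{t_j}$ for which $|D_j|\le2\ell\sqrt q$ form an interval of length at most $C\ell/\sqrt q$. The conditional probability is thus at most $1/4+C\ell/(\sigma q)\le1/2$.

(b) Use the statistic $\sum_t\{f_t(Y_t;\beta,\tau)-f_t(Y_t;\beta',0)\}$, whose two means differ by $\Delta^2$. Its conditional mean given $\alpha$ is $C\Delta$-Lipschitz in $\alpha$. By Hoeffding's inequality and Gaussian concentration, its deviation under either law is w.o.p. at most $C\ell\Delta(1+\|\Sigma\|^{1/2})=o(\Delta^2)$.

(c) Use $e^{\mathsf T}R_0e$ with $R_0=(R-I)/\|R-I\|_F$. This is at most $\ell^2$ w.o.p. under the null. Under $\theta$, differentiating in the covariance shows that $\operatorname{Cov}(Y_t,Y_{t'})=c_{tt'}\Sigma_{tt'}$ for $t\ne t'$, with $c_{tt'}\ge c$. Also $|E_\theta e|\le C\Delta$. So the mean of the statistic is at least $c\tau\|R-I\|_F-\tilde O(1)$.

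Its deviation is $\tilde O(1)$ w.o.p. To see this, split $e$ into $e-E(e\mid\alpha)$, $E(e\mid\alpha)-Ee$ and $Ee$. The first part has conditionally independent bounded entries. The second has Gaussian concentration for Lipschitz functions with constant $C\|\Sigma\|^{1/2}$. Adamczak (2015, Theorem 2.3) shows that a centred vector with this property satisfies the Hanson–Wright inequality with that constant. These facts bound the two quadratic terms, and the corresponding linear bounds handle the cross terms. ∎

If (a) fails, then $\sigma\le4\ell^5/\min(M,n)$ whenever $M\ge2$. Since $\tau\le\sigma^2M$, it follows that
$$\|\Sigma\|\le\ell^{11}\ \text{ if }M\le n,\qquad n\sigma\le\ell^6\ \text{ if }M>n.\tag4$$
Under Condition 3 with $\beta'=\beta_0$, the bound $\Delta<\ell^7$ gives $\tau\sqrt n=\tilde O(1)$. Hence there is $C_1\ge3$ such that $\theta$ is separated from $\beta_0$ unless $(\tau,\psi)$ belongs to
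$$\mathcal N=\{\rho\le\ell^{C_1}\}\cup\{M>n,\ n\sigma\le\ell^6\}.$$

For a separating event $E$,
$$P_0\{L_n(\theta)\ge e^{-2}L(X\beta_0,0)\}\le P_0(E^c)+e^2P_\theta(E).\tag5$$
Gaussian integration by parts shows that the derivatives of $\log L$ with respect to the entries of $\Sigma$ are bounded. So $\log L_n$ is $n^C$-Lipschitz in $\theta$. A union bound over a net shows that, w.o.p., parameters outside $\mathcal N$ do not contribute to any $LR_n(\Psi)$.

### 6.3 The profile likelihood

Let $LR(\tau,\psi)$ be twice the log likelihood ratio when only $\beta$ is maximized. Put
$$A=V^{1/2}\Sigma V^{1/2},\quad B=A(I+A)^{-1},\quad\tilde A=(I-\Pi)A(I-\Pi),\quad\tilde B=\tilde A(I+\tilde A)^{-1},$$
$$G(\tau,\psi)=\varepsilon^{\mathsf T}\tilde B\varepsilon-\log\det(I+A).$$
Let $\mathcal E$ be the set of points of $\mathcal N$ with $\tau>0$ and edge $\psi$.

**Lemma 2.** *Under $H_0$ and Conditions 1 and 3, the following hold w.o.p.*

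*(a) For inner $\psi$ and $\rho\le\ell^{C_1}$, with $\omega=\tau\sqrt n\,s_n(\psi)$,*
$$|LR(\tau,\psi)-2\omega Z_n(\psi)+\omega^2|\le\omega\ell^{-4}.$$

*(b) On $\mathcal E$, $LR(\tau,\psi)\le\max(G,-1)+n^{-1/5}\rho_*$, and the entries of $\tilde B/\rho_*$ are $\tilde O(1/n)$.*

*For middle $\psi$, the lower bound on $LR$ in (a) holds uniformly in $\beta_0\in\mathcal B$ without Condition 3.*

*Proof.* Let $\mathcal X^+$ be spanned by $\mathcal X$ and the vector with entries $(-1)^t\sqrt{v_t}$. By Condition 1, $|\nu|_\infty\le C|\nu|/\sqrt n$ on $\mathcal X^+$. Write $L[\nu,\Sigma]=L(X\beta_0+V^{-1/2}\nu,\Sigma)$. This is log-concave in $\nu$ by Prékopa's theorem.

*Step 1: expansion.* W.o.p. $|\Sigma e|_\infty\le C\ell\rho/\sqrt n$. Take $\rho=\tilde O(1)$ and $\nu\in\mathcal X^+$ with $|\nu|=\tilde O(1)$. At the shifted predictor, $\tilde e$ equals $V^{1/2}(\varepsilon-\tau k-\nu)$ plus a vector of length $\tilde O(n^{-1/2})$. Theorem 1 applies there and gives
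$$2\log\frac{L[\nu,\Sigma]}{L[\nu,0]}=\Gamma(\nu)+\tilde O(n^{-1/4}\rho),\tag6$$
$$\Gamma(\nu)=(\varepsilon-\tau k-\nu)^{\mathsf T}B(\varepsilon-\tau k-\nu)-\log\det(I+A)-2\tau k^{\mathsf T}\nu-\frac{\tau^2}4\sum_t\lambda_t.$$
In passing from (1) to (6), each $v_t$ changes by $\tilde O(n^{-1/2})$. The effect on the quadratic term is $\tilde O(n^{-1/2}\rho)$, because
$$(I+\Sigma V)^{-1}\Sigma=\Sigma-\Sigma(V^{-1}+\Sigma)^{-1}\Sigma\quad\text{and}\quad|\Sigma\tilde e|=\tilde O(\rho).$$
The derivative of the log determinant in $v_t$ is $\tau+O(\rho^2/n)$, and this produces the term $2\tau k^{\mathsf T}\nu$.

Taylor expansion and concavity show that the GLM estimate corresponds to $\hat\nu=\Pi\varepsilon+\tilde O(n^{-1/2})$. They also give, for $\nu\in\mathcal X$ with $|\nu|=\tilde O(1)$,
$$2\log\{L[\nu,0]/L[\hat\nu,0]\}=-|\nu-\hat\nu|^2\{1+\tilde O(n^{-1/2})\}.$$
The gradient of $\Gamma$ is $\tilde O(\rho)$ on such balls. The quadratic $\Gamma(\nu)-|\nu-\Pi\varepsilon|^2$ has Hessian $-2(I+A)^{-1}$, so its maximizer lies within $\tilde O(\rho)$ of $\Pi\varepsilon$.

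After translation by $\hat\nu-\Pi\varepsilon$, the true objective differs from this quadratic by $\tilde O(n^{-1/4})(\rho+|\nu-\Pi\varepsilon|^2)$. Concavity excludes a maximum outside a ball of radius $\tilde O(1)$. Therefore
$$LR(\tau,\psi)=\max_{\nu\in\mathcal X}\{\Gamma(\nu)-|\nu-\Pi\varepsilon|^2\}+\tilde O(n^{-1/4}\rho).\tag7$$

*Step 2: inner $\psi$.* Here $\|A\|\le C\chi\rho$. In this step the exponents $C$ do not depend on $K$.

The vector $\tau k+\nu$ lies in a fixed space of bounded dimension. Its contribution to the first term of $\Gamma$ is therefore $O(\ell^C\chi\rho)$. Since $\|A-B\|_F\le\|A\|\|A\|_F$, the form $\varepsilon^{\mathsf T}(A-B)\varepsilon$ equals its mean up to the same error. Also
$$\operatorname{tr}(A-B)+\log\det(I+A)=\operatorname{tr}A+\tfrac12\operatorname{tr}A^2+O(\operatorname{tr}A^3).$$
A direct variance calculation gives $\omega^2=\frac12\operatorname{tr}A^2+\frac{\tau^2}4\sum\lambda_t-\tau^2|\Pi k|^2$. Hence
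$$\Gamma(\nu)=2\omega Z_n-\omega^2-2\tau k^{\mathsf T}(\nu-\Pi\varepsilon)-\tau^2|\Pi k|^2+O(\ell^C\chi\rho).\tag8$$
Maximization in (7) cancels the two terms in $k$. As $\omega\asymp\rho$, part (a) follows for large $K$.

For middle $\psi$ we have $\tau|k|\le C\chi\rho$, so the terms in $k$ can instead be absorbed in the error. The GLM estimate over $\mathcal B$ has $|\hat\nu|\le\ell^2$ w.o.p., even when $\beta_0$ is on the boundary. Evaluating (6) and (8) at $\hat\nu$ proves the last assertion of the lemma.

*Step 3: edge $\psi$.* Put
$$J(\nu,A)=|(I-\Pi)\varepsilon|^2-(\varepsilon-\nu)^{\mathsf T}(I+A)^{-1}(\varepsilon-\nu)-\log\det(I+A).$$
Generalized least squares gives $\max_{\mathcal X}J(\cdot,A)=G$. If $\rho\le\ell^{C_1}$, then $\tau\sqrt n=\tilde O(\rho/\sqrt n)$. The terms in $k$ and $\lambda$ can then be dropped from (7), leaving $LR=G+\tilde O(n^{-1/4}\rho)$.

Otherwise $M>n$, $n\sigma\le\ell^6$ and $\rho_*=1$. Put
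$$\iota_t=(\operatorname{sgn}\psi)^t,\qquad\tau'=\tau\Big/\Big\{1+(n-1)\frac{1-|\psi|}{1+|\psi|}\Big\},\qquad\Sigma'=\Sigma-\tau'\iota\iota^{\mathsf T}.$$
The denominator of $\tau'$ is $\iota^{\mathsf T}R^{-1}\iota$ when $|\psi|<1$, so $\Sigma'$ is nonnegative definite. Its diagonal is constant and at most $n\sigma^2=\tilde O(1/n)$. Let $A'=V^{1/2}\Sigma'V^{1/2}$. Formula (6) applies to $\Sigma'$ and gives
$$2\log\{L[\nu,\Sigma']/L[\hat\nu,0]\}=J(\nu,A')+\tilde O(n^{-1/4})$$
on any ball of radius $\tilde O(1)$ in $\mathcal X^+$.

W.o.p. $J(0,A')=\tilde O(1)$ and $J(\nu,A')\le\tilde O(1+|\nu|)-|\nu|^2/(1+\|A'\|)$. By concavity, the left side of the last display is below $-\ell^2$ outside a sufficiently large such ball. Consequently, for all $\nu\in\mathcal X^+$,
$$L[\nu,\Sigma']/L[\hat\nu,0]\le\exp\{J(\nu,A')/2+\tilde O(n^{-1/4})\}+e^{-\ell^2/2}.$$
Replace $\nu$ by $\nu+zV^{1/2}\iota$ and average over $z\sim N(0,\tau')$. This turns $\Sigma'$ into $\Sigma$. It also turns $A'$ into $A$, because $e^{J/2}$ is proportional to a normal density. The inequality in (b) follows.

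Finally, let $\Pi^+$ project onto $\mathcal X^+$ and let $1_t$ be a coordinate vector. Then
$$\tilde B_{tt}^{1/2}\le\|\tilde B\|^{1/2}|\Pi^+1_t|+|A^{1/2}(I-\Pi^+)1_t|=\tilde O(\sqrt{\rho_*/n}).$$
When $\rho>\ell^{C_1}$, this uses the fact that $A$ may be replaced by $A'$ in the last norm. Nonnegative definiteness bounds the other entries. ∎

### 6.4 Gaussian comparison with relative error

An ordinary central limit theorem is too coarse for probabilities of order $n^{-3/8}$. Call random vectors $W,W'$ of dimension at most $n^C$ *interchangeable* if, uniformly in $c=(c_i)$,
$$P(W_i\le c_i\ \forall i)\le(1+o(1))P(W_i'\le c_i+\ell^{-3}\ \forall i)+\text{negligible},$$
and the same holds with their roles reversed.

Write $\xi_0=\sum_td_t$, where $d_t$ is a centred function of $Y_t$ and $|d_t|\le Cn^{-1/2}$. In the *Gaussian input model*, the pairs $(\varepsilon_t,d_t)$ are replaced by independent normal pairs with the same covariances. We write $g$ for the replacement of $\varepsilon$ and keep all other notation.

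**Lemma 3.** *(a) Suppose each $W_i$ is a bounded multiple of $\xi_0$ plus a quadratic form in $\varepsilon$ with zero diagonal and rows of length $\tilde O(n^{-1/2})$. Then $W$ is interchangeable with its Gaussian input version.*

*(b) In the Gaussian input model let $W_i=Q_i+Q_i'$, where $Q_i=g^{\mathsf T}A_ig-\operatorname{tr}A_i$ and $Q_i'$ is a centred polynomial of degree at most two. Suppose that for all $i,j$,*
$$\|A_i\|(\|Q_j\|_2+\|Q_j'\|_2)+|\operatorname{Cov}(Q_i,Q_j')|\le\ell^{-13}.$$
*Then $W$ is interchangeable with $N+Q'$, where $N$ is centred normal, has the covariance of $Q$, and is independent of the inputs.*

*Proof.* We apply Lindeberg replacement and Gaussian interpolation to a soft maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013), keeping errors relative. Put $a=2\ell^5$ and
$$\Phi(w)=\Big[1+\sum_i\exp\{a(w_i-c_i-\ell^{-3}/2)\}\Big]^{-1}.$$
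This is $1-o(1)$ on $\{w\le c\}$, and at most $e^{-\ell^2}$ outside $\{w\le c+\ell^{-3}\}$. For $j\le3$, the absolute values of its $j$th partial derivatives sum to at most $Ca^j\Phi$. Also $\Phi(w+w')\le e^{a|w'|_\infty}\Phi(w)$. It suffices to compare expectations of $\Phi$ up to a factor $1+o(1)$ and a negligible term.

(a) Replace one pair at a time. The vector $W$ is affine in $(\varepsilon_t,\sqrt n\,d_t)$. The coefficients are independent of this pair and are w.o.p. $\tilde O(n^{-1/2})$. The first two Taylor terms have the same expectation before and after replacement. By the properties of $\Phi$, the remainder is $\tilde O(n^{-3/2})$ times the current value of $E\Phi$, plus a negligible term. Iterating $n$ times proves the claim.

(b) Let $\varphi(z)=E\Phi(\sqrt zQ+\sqrt{1-z}N+Q')$. Integration by parts gives
$$\varphi'(z)=\frac12\sum_{i,j}E\Big[\partial_{ij}\Phi\cdot\Big\{\langle A_ig,\nabla Q_j\rangle-\operatorname{Cov}(Q_i,Q_j)+z^{-1/2}\langle A_ig,\nabla Q_j'\rangle\Big\}\Big].$$
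The inner products have means $\operatorname{Cov}(Q_i,Q_j)$ and $\operatorname{Cov}(Q_i,Q_j')$. Their standard deviations are $O(\ell^{-13})$, so w.o.p. they deviate by $O(\ell^{-11})$. Thus $|\varphi'(z)|\le z^{-1/2}\{C\ell^{-1}\varphi(z)+\text{negligible}\}$, and Gronwall's inequality applies. ∎

For inner $\psi$, the quadratic part of $Z_n(\psi)$ has rows of length $O(n^{-1/2})$ and operator norm $O(\chi)$. It is uncorrelated with $\xi_0$. For large $K$, both parts of the lemma apply, and allow $Z_n$ to be replaced by $Z_n^G$.

By Lemma 2(b), the centred diagonal part of $\varepsilon^{\mathsf T}\tilde B\varepsilon/\rho_*$ is w.o.p. $\tilde O(n^{-1/2})$ on $\mathcal E$, in either model. Part (a) therefore also applies jointly to the statistics $G/\rho_*$.

### 6.5 Proof of Theorem 2, and the middle zone

Part (a) of Theorem 2 for $Z_n$ follows by maximizing over $\omega$ in Lemma 2(a). The maximizing value is admissible, since $|Z_n|\le\ell^2$ w.o.p.

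For $\hat Z_n$, the GLM residual vector is $e-V^{1/2}\hat\nu$ plus a vector of length $\tilde O(n^{-1/2})$. This changes $e^{\mathsf T}Re$ by $O(\ell^CM)$. The sum $\sum v_t$ changes by $2k^{\mathsf T}\Pi\varepsilon+\tilde O(1)$, and $s_n$ changes by a factor $1+\tilde O(n^{-1/2})$. Hence $\hat Z_n-Z_n=O(\ell^C\chi)$ uniformly.

Part (b) follows from Lemma 3 and Nazarov's inequality. The latter says that the maximum of $d$ jointly normal variables of unit variance falls in an interval of length $z$ with probability at most $z(2+\sqrt{2\log d})$. ∎

We next record the properties of $\gamma$. Slepian's inequality makes the negative logarithm in its definition subadditive in $T$, so the limit exists and is finite. Log-concavity of Gaussian measure makes $\gamma$ convex, hence continuous. It is positive because widely spaced samples of $Z_*$ have covariance matrices arbitrarily close to the identity in operator norm.

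FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) prove that $\sum N_h\psi^h$ has no zero in $[-1+2z,1-2z]$ with probability asymptotic to a constant times $z^{3/8}$ as $z\downarrow0$. This interval has length $\log(1/z)+o(1)$ in the variable $\operatorname{artanh}\psi$. So $\gamma(0)=3/8$.

In that variable the middle zone is an interval of length $\ell+O(\log\ell)$ with a gap of length $O(\log\ell)$ removed. By Slepian's inequality, filling the gap costs at most a factor $\ell^{-C}$ at a fixed level. Thus
$$P\big(\max\nolimits_{\rm middle}Z_*\le u\big)=n^{-\gamma(u)+o(1)}.\tag9$$

For middle $\psi$, lags outside $[\ell^{k_0},n/\ell^{k_0}]$ carry a fraction $O(\ell^{-2})$ of the variance, provided $K\ge k_0+2$. Condition 2 then gives $\operatorname{Var}\{Z_n^G(\psi)-Z_*(\psi)\}=O(\ell^{-2})$. Hence
$$\max\nolimits_{\rm middle}|Z_n^G-Z_*|\le\ell^{-1/3}\quad\text{w.o.p.}\tag{10}$$
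Combining (9), (10), Lemma 3 and the last assertion of Lemma 2 gives, under Conditions 1 and 2 alone,
$$\sup_{\beta_0\in\mathcal B}P_{\beta_0,0}(LR_n\le u^2)\le n^{-\gamma(u)+o(1)}.\tag{11}$$

### 6.6 The edge and central zones

Work in the Gaussian input model, and put
$$\zeta=\frac1{2\sqrt n}\sum_tv_t(g_t^2-1),\qquad U(\psi)=\zeta+\sum_{h\ge1}\xi_h\psi^h=\frac{g^{\mathsf T}V^{1/2}RV^{1/2}g-\operatorname{tr}V}{2\sqrt n}.$$
Both $U$ and $G$ are even convex functions of $g$. We use the Gaussian correlation inequality (Royen, 2014): under a centred Gaussian measure, an intersection of symmetric convex sets has probability at least the product of their probabilities.

**Lemma 4.** *(a) $P(G\le-c\rho_*\text{ on }\mathcal E)\ge\ell^{-C}$, and $P(\sup_{\mathcal E}G>\log\ell)\to0$.*

*(b) $P(U\le-cs_n\text{ for all central }\psi)\ge\ell^{-C}$, and $\max_{\rm central}|U|/s_n=O_p((\log\ell)^{1/4})$.*

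*Proof.* (a) For each sign of $\psi$ use the coordinates $\rho$ and $\mu=n/M\in[0,\Lambda]$, in which
$$A=\rho\,n^{-1}\max(\mu,1)^{1/2}\,V^{1/2}RV^{1/2}.$$
Level $0$ is $\rho\le1$, and level $j\ge1$ is $2^{j-1}\le\rho\le2^j$. At level $j$, divide the range of $\mu$ into $[0,2^{-j}]$ and the dyadic intervals above it. This gives $O(j+\log\ell)$ cells at level $j$. Rescale each cell to the unit square.

The spectral density of $R$ is the Poisson kernel, whose logarithmic derivative in $\psi$ is at most $2M$ in modulus. Hence on a dyadic interval the rescaled derivatives satisfy $-CA\preceq\partial A\preceq CA$. The same is true of derivatives in $\rho$ at levels $j\ge1$. On $[0,2^{-j}]$ we have instead $\|\partial A\|_F\le C\rho2^{-j}$. Now use
$$\partial B=(I+A)^{-1}(\partial A)(I+A)^{-1},$$
its analogue for $\tilde B$, and the fact that $-Y\preceq Y'\preceq Y$ implies $\|Y'\|_F\le\|Y\|_F$.

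It follows that $B/\rho_*$ and $\tilde B/\rho_*$ have Frobenius norms and Lipschitz constants at most $CN$ on the cell. Here $N=1$ at level $0$. At other levels $N$ is the value of $\|B\|_F\ge c$ at any point of the cell, and these values are comparable.

Put $Q=(g^{\mathsf T}\tilde Bg-\operatorname{tr}B)/\rho_*$. Since $B-\tilde B$ has rank at most $2r$, the mean of $Q$ is also bounded and Lipschitz with constant $CN$. Hypercontractivity and Kolmogorov's chaining bound give $\|\sup_{\rm cell}|Q|\|_8\le CN$. They also bound the $L^8$ norm of the oscillation of $Q$ on a subsquare of side $z$ by $CNz$.

We have $G=\rho_*Q-D$, where
$$D=\log\det(I+A)-\operatorname{tr}B\ge\tfrac12\|B\|_F^2.$$
If $\|A\|\ge\sqrt\rho$, then $D\ge\log(1+\sqrt\rho)-1$. Otherwise $\|B\|_F\ge c\sqrt\rho$ when $\rho\ge1$. So $D\ge c(N^2+j)$ for large $j$. Markov's inequality now gives
$$P\big(\sup\nolimits_{\rm cell}G>x-1\big)\le C(x+j)^{-4},\qquad x\ge0,\ x+j\ge C.\tag{12}$$
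Summing over the cells with $x=\log\ell$ proves the second claim.

For the first claim, fix $j_0$ so that (12) with $x=0$ applies and is below $1/2$ for $j>j_0$. By the correlation inequality, $G\le-1$ on all those levels with probability at least
$$\exp\Big\{-C\sum_{j>j_0}(j+\log\ell)j^{-4}\Big\}\ge\ell^{-C}.$$

At levels $j\le j_0$ the constant $N$ is bounded. The ordered eigenvalues of $\tilde B$ are at most those of $B$, and $\|B\|_F\ge c\rho_*$. A centred Gaussian quadratic form is below $-c$ times its standard deviation with probability at least $c$, by hypercontractivity and the Paley–Zygmund inequality. Therefore $P(Q\le-c)\ge c$ at every point.

By the oscillation bound, $Q\le-c/2$ throughout a subsquare of small fixed side with probability at least $c/2$. There are $O(\log\ell)$ such subsquares, and the correlation inequality completes the proof.

(b) The central zone consists of $O(\log\ell)$ dyadic intervals of $1-|\psi|$. On each, $U/\sqrt M$ has variance of order one, and the same derivative bound makes its matrix Lipschitz with bounded constant. The argument of the last two paragraphs gives the first claim. Summing fourth moments over the intervals gives the second. ∎

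### 6.7 Proof of Theorem 3

*Part (a).* Put $u=\sqrt x$. The upper bound is (11). For the lower bound fix a small $\delta>0$, and begin in the Gaussian input model. Let $T(\psi)=\sum_{h\ge3}\xi_h\psi^h$.

On the middle zone, $U/s_n$, $T/s_n$ and $Z_n$ differ by $o(1)$ w.o.p. Hence (9), (10), Lemma 3(b), Lemma 4 and the correlation inequality show that
$$E_1=\{U\le(u-\delta)s_n\text{ for all inner }\psi\}\cap\{G\le-c\rho_*\text{ on }\mathcal E\}$$
has probability at least $n^{-\gamma(u-\delta)+o(1)}$. This event has the wrong constant coefficient, $\zeta$ instead of $\xi_0$. We correct it in three steps.

*Step 1: remove the first three coefficients.* The variables $\zeta,\xi_1,\xi_2$ are uncorrelated with $T$ and have bounded variances. Apply Lemma 3(b) to them jointly with $T/s_n$ on the middle zone. This gives
$$P\big(E_1,\ \max(|\zeta|,|\xi_1|,|\xi_2|)>\delta^3\sqrt\ell\,\big)\le n^{-c\delta^6-\gamma(u-\delta)+o(1)}=o(P(E_1)).$$
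By the Hanson–Wright inequality there is $C_0$, independent of $\delta$, such that
$$P\big(\max\nolimits_{h\ge3}|\xi_h|>C_0\sqrt\ell\big)\le n^{-\gamma(-1)-1}.$$
So with probability at least $n^{-\gamma(u-\delta)+o(1)}$,
$$T\le(u-\delta)s_n+3\delta^3\sqrt\ell\ \text{ for inner }\psi,\qquad\max_{h\ge3}|\xi_h|\le C_0\sqrt\ell,\qquad G\le-c\rho_*\ \text{ on }\mathcal E.\tag{13}$$

*Step 2: make $\xi_0$ negative.* Event (13) is unchanged when all inputs change sign, while $\xi_0$ is now linear in the inputs. Requiring $\xi_0\le0$ therefore costs only a factor $1/2$.

Represent the inputs by a standard normal vector, and translate it in the direction defining $\xi_0$ so as to lower $\xi_0$ by $\ell^{-2}$. Since $w_0\asymp1$, the translation has length $O(\ell^{-2})$. W.o.p. it changes the normal density by a factor $1+o(1)$. The forms $T/s_n$, $\xi_h$ and $G/\rho_*$ have bounded operator norms, so w.o.p. each changes by $O(1/\ell)$.

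Thus we can require $\xi_0\le-\ell^{-2}$ together with a slightly relaxed (13), with the same lower bound on the probability.

*Step 3: choose $\xi_1$ and $\xi_2$.* These forms have operator norm $O(n^{-1/2})$. They are uncorrelated with $\xi_0$, $T$ and the $\xi_h$ for $h\ge3$. By Lemma 2(b), their covariances with $G/\rho_*$ are $\tilde O(n^{-1/2})$. Lemma 3(b) allows us to treat them as independent normal variables, independent of the event in Step 2. Requiring
$$|\xi_1|\le1/\ell,\qquad\xi_2\le-(2C_0+6)\delta\sqrt\ell$$
then costs a factor $n^{-C\delta^2+o(1)}$, with $C$ independent of $\delta$.

Now return to the binomial model by Lemma 3(a). With probability at least $n^{-\gamma(u-\delta)-C\delta^2+o(1)}$, all of the following hold:
$$\xi_0\le-\tfrac12\ell^{-2},\qquad|\xi_1|\le2/\ell,\qquad\xi_2\le-(2C_0+5)\delta\sqrt\ell,\qquad\max_{h\ge3}|\xi_h|\le(C_0+1)\sqrt\ell,$$
$$T\le(u-\delta/2)s_n+3\delta^3\sqrt\ell\ \text{ for inner }\psi,\qquad G\le-\tfrac c2\rho_*\ \text{ on }\mathcal E.$$
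For inner $\psi$ with $|\psi|\ge\delta$, the term $\xi_2\psi^2$ absorbs $3\delta^3\sqrt\ell$. Hence $Z_n(\psi)\le u-\delta/4$. For $|\psi|<\delta\le1/2$ we have $|T|\le2(C_0+1)\delta\sqrt\ell\,\psi^2$, and so
$$S_n(\psi)\le-\tfrac12\ell^{-2}+2|\psi|/\ell-3\delta\sqrt\ell\,\psi^2\le-\tfrac14\ell^{-2}.$$
Thus $Z_n\le u-\ell^{-3}$ for every inner $\psi$. Theorem 2(a), Lemma 2(b) and localization give $LR_n\le u^2$ outside a negligible event. Letting $\delta\downarrow0$ and using the continuity of $\gamma$ proves part (a).

*Part (b).* Put $u_n^2=2\log(\ell/2\pi)+x$. By Lemmas 2, 3(a) and 4, the edge contributes at most $\log\ell+2$ with probability tending to one. In the Gaussian input model $Z_n=(U-\zeta+\xi_0)/s_n$, so Lemmas 3(a) and 4(b) show that the central zone contributes $o_p(\log\ell)$. Neither reaches $u_n^2$.

On the middle zone, Theorem 2(a), Lemma 3 and (10) allow $LR_n$ to be replaced by $(\max Z_*)^2$, at the cost of changing $u_n$ by $O(\ell^{-1/3})$. Rice's formula shows that an exceedance in the gap has probability $O(\ell^{-1}\log\ell)$, so the gap may be filled.

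Consider a stationary Gaussian process with correlation $1-a^2/2+o(a^2)$ at zero and $o(1/\log a)$ at infinity. Its maximum over $[0,T]$ is at most $u$ with limiting probability $e^{-z}$ whenever $Te^{-u^2/2}/(2\pi)\to z$ (Leadbetter, Lindgren and Rootzén, 1983, Section 8.2). Here $T=\ell+O(\log\ell)$ and $z=e^{-x/2}$. ∎

### 6.8 Proof of Theorem 4

Fix $\theta$ with $M\le n$. On the event $\{LR_n\le x\}$,
$$L_n(\theta)\le e^{x/2}L(X\hat\beta,0).\tag{14}$$
Let $\mathcal B_\theta$ be empty if $\sigma q\ge\ell^3$, and otherwise let $\mathcal B_\theta=\{\beta'\in\mathcal B:\Delta<\ell^7\}$. By Lemma 1 and (4), $\theta$ is separated from every $\beta'\notin\mathcal B_\theta$. Use (5) with the two laws exchanged, together with a net. This shows that, w.o.p. under $\theta$, (14) implies $\hat\beta\in\mathcal B_\theta$.

For $\beta'\in\mathcal B_\theta$ we have $|E_\theta Y-E_{\beta',0}Y|=\tilde O(1)$. By Condition 1, $\mathcal B_\theta$ has diameter $\tilde O(n^{-1/2})$. Since $\|\Sigma\|\le\ell^{11}$, also $|X^{\mathsf T}(Y-E_\theta Y)|=\tilde O(\sqrt n)$ w.o.p. The GLM log-likelihood therefore has gradient $\tilde O(\sqrt n)$ on $\mathcal B_\theta$, and its Hessian is $O(n)$.

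Hence there are $\tilde O(1)$ nonrandom points $\beta_j\in\mathcal B_\theta$ such that, w.o.p., $\sup_{\mathcal B_\theta}L(X\beta',0)\le e\max_jL(X\beta_j,0)$. Summing (14) over the outcomes gives
$$P_\theta(LR_n\le x)\le e^{1+x/2}\sum_jP_{\beta_j,0}(LR_n\le x)+\text{negligible}.$$
The result follows from (11). ∎
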